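# A Short Proof of the Query-Quality Theorem for Noise-Variant UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-Variant Upper Confidence Bound (NVUCB) is an acquisition function for Bayesian optimization with input-dependent fidelity. The main theorem of Fan et al. [2024] says that an NVUCB query is at least as informative as a UCB query, or else has a larger predictive mean. We prove this theorem at full strength with one chain of inequalities. The reason it holds is that NVUCB is a weighted average of the predictive mean and UCB, and the weight determines the information gain. We also examine the regret bound in the same paper. A one-dimensional example shows that it is false as stated, and a short argument recovers a bound of the same form once the exploration weight is changed.

## 1 INTRODUCTION

Bayesian Optimization (BO) maximizes an expensive function by fitting a probabilistic surrogate, usually a Gaussian Process (GP), and choosing each query with an acquisition function. In Multi-Fidelity BO (MFBO), a query also names one of several imperfect information sources.

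Fan et al. [2024] let the accuracy of each source vary with the input. Their acquisition function, NVUCB, shrinks the exploration bonus of the Upper Confidence Bound (UCB) wherever observations are noisy. They give two guarantees. Their Theorem 4.3, which they designate as the main theorem, compares the queries chosen by NVUCB and UCB. Their Theorem 4.7 is a regret bound for the multi-fidelity version, MFNVUCB.

This note makes three contributions:

1. We prove the main theorem with one chain of inequalities, without auxiliary estimates or a case distinction between the two queries (Theorem 4.3, proved in Appendix A.1).
2. We show that the same chain gives their comparison with Noise UCB, and the multi-fidelity versions of both comparisons (Corollary 4.4).
3. We disprove the regret bound as stated, and prove it for a different exploration weight (Theorems 4.7 and 4.8).

The proof of the main theorem is independent of the regret analysis.

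## 2 BACKGROUND

### 2.1 SINGLE FIDELITY BAYESIAN OPTIMIZATION

A query at $x$ returns $f^a(x)=f(x)+\delta(x)S$, where $S\sim\mathcal N(0,1)$ is independent of $f$ and of the past. As in the proofs of Fan et al. [2024], the noise scale $\delta(x)\ge 0$ is treated as given. Write $\mu(x)$ and $\sigma(x)$ for the posterior mean and standard deviation of $f(x)$, and put

$$
\gamma(x)=\frac{\sigma(x)}{\sqrt{\sigma^2(x)+\delta^2(x)}}\in[0,1],
$$

with $\gamma(x)=0$ whenever $\sigma(x)=0$. For $\beta>0$, the UCB, NVUCB and Noise UCB (NUCB) acquisition functions are, respectively,

$$
\alpha=\mu+\beta^{1/2}\sigma,\qquad
\alpha^{NV}=\mu+\beta^{1/2}\gamma\sigma,\qquad
\alpha^{N}=\mu+\beta^{1/2}\sqrt{\sigma^2+\delta^2}. \tag{1}
$$

The information gain $I(f;f^a(x))$ is the mutual information under the current posterior.

### 2.2 MULTI-FIDELITY BAYESIAN OPTIMIZATION

With finitely many sources, source $j$ has noise scale $\delta_j(x)$. Let $\mu_t$ and $\sigma_t$ describe the posterior after $t-1$ queries, and define $\gamma_t(x,j)$ as above from $\sigma_t$ and $\delta_j$. In round $t$, MFNVUCB chooses a pair $(x_t,j_t)$ maximizing

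$$
\alpha_t^{MFNV}(x,j)=\mu_t(x)+\beta_t^{1/2}\gamma_t(x,j)\sigma_t(x). \tag{2}
$$

Its cumulative regret is $R_T=\sum_{t=1}^T[f(x^*)-f(x_t)]$, where $x^*$ maximizes $f$. We write $I_T^{max}$ for the supremum of the information gain about $f$ over all fixed sequences of $T$ queries.

### 2.3 RELATED WORK

The closest work is Appendix H of Fan et al. [2024], which offers two routes to the main theorem. The written proof derives two lower bounds on information gain from the convexity of $-\frac12\log(1-\gamma^2)$ (their Lemmas H.2 and H.3). It then applies one or the other, according to which query has the larger posterior variance. The authors also remark that the method of their Theorem H.5 avoids these lemmas. That is the simplest earlier route we know. It still splits into the two variance cases, with a separate algebraic derivation in each. Our proof removes the split and both derivations.

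It is a familiar principle that acquisition functions increasing in several criteria select Pareto-optimal points. De Ath et al. [2019] discuss it for the criteria $(\mu,\sigma)$. The step taken here is to apply it in the coordinates $(\mu,\alpha,\gamma)$.

Our regret results adapt existing techniques. The counterexample is a learning failure, in which early bad luck makes an insufficiently optimistic policy abandon the best action. See Banihashem et al. [2023] for such failures and for the standard device of drawing the observations in advance. The corrected bound follows the analysis of reward-biased linear bandits by Hung et al. [2021], who use a bonus proportional to the variance with a weight of order $\sqrt t$. Its discretization and information-gain steps come from Srinivas et al. [2009].

## 3 METHOD

### 3.1 NVUCB AS A WEIGHTED AVERAGE

Substituting $\beta^{1/2}\sigma=\alpha-\mu$ in (1) gives

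$$
\boxed{\ \alpha^{NV}=(1-\gamma)\,\mu+\gamma\,\alpha.\ } \tag{3}
$$

Thus NVUCB moves a fraction $\gamma$ of the way from the mean up to UCB. No point has a larger $\alpha$ than the UCB query, so a competitor with a smaller $\gamma$ can keep up only by having a larger $\mu$. The standard deviation has disappeared from (3), which is why the two posterior variances never need to be compared.

### 3.2 NOISE UCB

The identity $\gamma\sigma=\gamma^2\sqrt{\sigma^2+\delta^2}$ gives a second weighted average,

$$
\alpha^{NV}=(1-\gamma^2)\,\mu+\gamma^2\,\alpha^N, \tag{4}
$$

so the same reasoning applies to NUCB.

## 4 THEORETICAL RESULTS

We begin with the standard Gaussian formula that links the weight $\gamma$ to information gain.

**Assumption 4.1.** *The objective $f$ has a GP prior with kernel $k$.*

**Proposition 4.2.** *Under Assumption 4.1, $I(f;f^a(x))=-\frac12\log(1-\gamma^2(x))\in[0,\infty]$.*

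The main theorem of Fan et al. [2024] reads as follows.

**Theorem 4.3.** *Under Assumption 4.1, let $x_v$ be any maximizer of $\alpha^{NV}$ and $x_u$ any maximizer of $\alpha$. Then S1 or S2 holds:*

- ***S1:*** $I(f;f^a(x_v))\ge I(f;f^a(x_u))$;
- ***S2:*** $\mu(x_v)>\mu(x_u)$.

In other words, NVUCB gives up information relative to UCB only in return for a strictly better predicted value. Ties, zero posterior variance and zero noise are all allowed.

**Corollary 4.4.** *Theorem 4.3 remains true if $x_u$ maximizes $\alpha^N$ instead of $\alpha$. Both versions also hold when queries are input–source pairs $(x,j)$.*

The first assertion is Theorem H.5 of Fan et al. [2024].

For the regret analysis, take the prior mean to be zero and add their regularity conditions.

**Assumption 4.5.** *The domain $D\subset[0,r]^d$ is compact and convex. Sample paths are continuously differentiable, and there are $a,b>0$ such that $\Pr\{\sup_D|\partial f/\partial x_i|>L\}\le ae^{-(L/b)^2}$ for all $L>0$ and $i\le d$.*

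**Assumption 4.6.** *For all $x$ and $j$, $0<\delta_{min}\le\delta_j(x)\le\delta_{max}$.*

For $\epsilon\in(0,1)$, set

$$
\tau_t=t^2dbr\sqrt{\log(4da/\epsilon)},\qquad
\beta_t=2\log\frac{t^2\pi^2}{3\epsilon}+2d\log\tau_t, \tag{5}
$$

$$
B_T(C)=(\sqrt C+1)\sqrt{2\delta_{max}^2\beta_TI_T^{max}T}+\frac{\pi^2}{6}.
$$

Theorem 4.7 of Fan et al. [2024] asserts that MFNVUCB satisfies $\Pr\{R_T\le B_T(C)\}\ge1-\epsilon$, for a constant $C>1$ depending on $\delta_{min}$. The following example refutes this.

**Theorem 4.7.** *Take $D=[0,1]$, one source with $\delta\equiv1$, and $k(x,x')=s^2xx'$ with $0<s\le1$. The assumptions hold with $d=r=a=\delta_{min}=\delta_{max}=1$ and $b=\sqrt2$. For every $C>1$ and all sufficiently large $T$, MFNVUCB with the schedule (5) satisfies $\Pr\{R_T>B_T(C)\}>\epsilon$ in each of these settings:*

1. *$\epsilon\in(0,1/4)$ is fixed and $s=T^{-1/3}$;*
2. *$s=1$ is fixed and $\epsilon=1/T$.*

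So the bound fails even if $C$ may depend on $\epsilon$, and it fails if $C$ may instead depend on the kernel. We make no claim about constants that depend on both.

The gap in the published proof is at its Equation (50). There, a sum of one-step information gains at points near $x^*$ is identified with the joint information gain of querying those points. The chain rule requires each variance to be conditioned on the preceding points of that sequence, whereas $\sigma_t$ is conditioned on the points actually queried.

A different exploration weight restores the bound. Below we take $a\ge1$ and $\tau_1\ge1$, which can be arranged by enlarging $a$ and $b$. We exclude the trivial case $I_T^{max}=0$.

**Theorem 4.8.** *Let Assumptions 4.1, 4.5 and 4.6 hold, with $k(x,x)\le\kappa$ on $D$. Fix $T$, and replace $\beta_t^{1/2}$ in (2) by $\lambda=\sqrt{\beta_TT/(8I_T^{max})}$. Then, with probability at least $1-\epsilon$,*

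$$
R_T\le2\sqrt{2(\kappa+\delta_{max}^2)\beta_TI_T^{max}T}+\frac{\pi^2}{6}. \tag{6}
$$

The right side of (6) is at most $B_T(C)$ for $C=\big(2\sqrt{1+\kappa/\delta_{min}^2}-1\big)^2$. Under the usual normalization $\kappa=1$, this constant depends only on $\delta_{min}$.

All proofs are in Appendix A.

## 5 CONCLUSION

NVUCB averages the posterior mean and UCB, with a weight that measures how informative the query is. This fact proves the main theorem of Fan et al. [2024], and its analogue proves their NUCB comparison. These comparisons concern a single round and do not ensure enough exploration over many rounds. The stated regret bound fails for the original schedule, and a bound of the same form holds with the weight of Theorem 4.8.

# Appendix

## A PROOFS

### A.1 THE MAIN THEOREM

**Proposition 4.2 (restated).** $I(f;f^a(x))=-\frac12\log(1-\gamma^2(x))$.

*Proof.* The observation is Gaussian with variance $\sigma^2+\delta^2$. Given $f$, it is Gaussian with variance $\delta^2$. For $\delta>0$, subtracting the two entropies gives

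$$
I=\tfrac12\log\frac{\sigma^2+\delta^2}{\delta^2}=-\tfrac12\log(1-\gamma^2).
$$

For $\delta=0$, both sides of the claim are $\infty$ if $\sigma>0$, and both are $0$ if $\sigma=0$. $\square$

**Theorem 4.3 (restated).** *If $x_v$ maximizes $\alpha^{NV}$ and $x_u$ maximizes $\alpha$, then $I(f;f^a(x_v))\ge I(f;f^a(x_u))$ or $\mu(x_v)>\mu(x_u)$.*

*Proof.* Use subscripts $u,v$ for values at $x_u,x_v$. Suppose both conclusions fail, so that $\gamma_v<\gamma_u$ and $\mu_v\le\mu_u$. We have $\alpha_v\le\alpha_u$ by the choice of $x_u$, and $\mu_u<\alpha_u$ because $\gamma_u>0$ forces $\sigma_u>0$. By (3),

$$
\alpha^{NV}_v=(1-\gamma_v)\mu_v+\gamma_v\alpha_v
\ \le\ (1-\gamma_v)\mu_u+\gamma_v\alpha_u
\ <\ (1-\gamma_u)\mu_u+\gamma_u\alpha_u=\alpha^{NV}_u .
$$

This contradicts the choice of $x_v$. $\square$

*Proof of Corollary 4.4.* For NUCB, replace $(\gamma,\alpha)$ by $(\gamma^2,\alpha^N)$ above and use (4). The argument uses no structure on the set of queries, so it applies equally to pairs $(x,j)$. $\square$

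### A.2 THE COUNTEREXAMPLE TO THE REGRET BOUND

*Proof of Theorem 4.7.* Here $f(x)=\theta x$ with $\theta\sim\mathcal N(0,s^2)$. Assumption 4.5 follows from $\Pr\{|\theta|>L\}\le e^{-L^2/2}$. In both settings, $\beta_T=O(\log T)$ and $I_T^{max}=\frac12\log(1+s^2T)$. Hence

$$
B_T(C)=O(\sqrt T\log T). \tag{7}
$$

*Only the endpoints are queried.* If the posterior of $\theta$ is $\mathcal N(m,w)$, with $w>0$, then the acquisition function (2) is

$$
A_t(x)=x\left(m+\beta_t^{1/2}\frac{wx}{\sqrt{1+wx^2}}\right).
$$

The expression in parentheses is strictly increasing in $x$. For $0<x<1$, it follows that $A_t(x)<xA_t(1)\le\max\{A_t(0),A_t(1)\}$. So every query is at $0$ or $1$. A query at $0$ leaves the posterior unchanged.

*An unlucky start stops exploration.* Draw in advance the independent standard normal noises for the successive queries at $1$. Let $W_n\sim\mathcal N(0,n)$ be the sum of the first $n$, which is independent of $\theta$. After exactly $n$ queries at $1$, we have $w=1/(n+s^{-2})$ and $m=w(n\theta+W_n)$. In any such round $t\le T$,

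$$
A_t(1)\le w\big(n\theta+W_n+\beta_T^{1/2}\big).
$$

If the right side is negative, the algorithm chooses $0$. It therefore makes at most $n$ queries at $1$ in the first $T$ rounds. When $\theta>0$, each query at $0$ has regret $\theta$. Thus

$$
\theta>0\ \text{ and }\ n\theta+W_n+\beta_T^{1/2}<0
\quad\Longrightarrow\quad R_T\ge(T-n)\theta. \tag{8}
$$

*Setting 1.* Take $n=\lceil T^{1/3}\rceil$ and consider the independent events

$$
T^{-2/5}\le\theta\le T^{-1/4},\qquad W_n<-nT^{-1/4}-\beta_T^{1/2}.
$$

The first says that $\theta/s\in[T^{-1/15},T^{1/12}]$, and the threshold in the second is $o(\sqrt n)$. Each probability therefore tends to $1/2$, and their product eventually exceeds $\epsilon$. On the intersection, (8) gives $R_T\ge(T-n)T^{-2/5}$. By (7), this exceeds $B_T(C)$ for large $T$.

*Setting 2.* Take $n=\lceil\beta_T\rceil=O(\log T)$ and consider the independent events

$$
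n^{-1/2}\le\theta\le2n^{-1/2},\qquad W_n<-3\sqrt n.
$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The intersection has probability at least $\varphi(2)\Phi(-3)/\sqrt n$, which eventually exceeds $1/T=\epsilon$. On it, $n\theta+W_n<-\sqrt n\le-\beta_T^{1/2}$, so (8) gives $R_T\ge(T-n)/\sqrt n$. By (7), this again exceeds $B_T(C)$ for large $T$. $\square$

### A.3 THE CORRECTED REGRET BOUND

*Proof of Theorem 4.8.*

*Confidence event.* Put $L=b\sqrt{\log(4da/\epsilon)}$. By Assumption 4.5, $f$ is $L$-Lipschitz in the $\ell_1$ norm except with probability at most $\epsilon/4$.

Divide $[0,r]^d$ into $\lfloor\tau_t\rfloor^d$ equal cubes, and let $D_t$ consist of the Euclidean projections of their centres onto $D$. Projection does not increase the distance to any point of $D$, and $\lfloor\tau_t\rfloor\ge\tau_t/2$. So every point of $D$ lies within Euclidean distance $\sqrt d\,r/\tau_t$ of $D_t$, and hence within $\ell_1$ distance $dr/\tau_t=1/(Lt^2)$. On the Lipschitz event, some $z_t\in D_t$ therefore satisfies $f(x^*)\le f(z_t)+t^{-2}$.

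Conditionally on the past and on the choice of $x_t$, each of the inequalities

$$
f(z)\le\mu_t(z)+\beta_t^{1/2}\sigma_t(z)\quad(z\in D_t),\qquad
f(x_t)\ge\mu_t(x_t)-\beta_t^{1/2}\sigma_t(x_t) \tag{9}
$$

fails with probability at most $\frac12e^{-\beta_t/2}=3\epsilon/(2\pi^2t^2\tau_t^d)$. Round $t$ has at most $2\tau_t^d$ of them, so their total failure probability over all rounds is at most $\epsilon/2$. From now on, assume the Lipschitz event and (9) for all $t$. Together they have probability at least $1-\epsilon$.

*One round.* Put $\rho=\sqrt{\kappa+\delta_{max}^2}$ and $\eta=\rho\beta_T/(4\lambda)$. Since $\sqrt{\sigma_t^2+\delta_j^2}\le\rho$, at every pair $(x,j)$ we have

$$
\sigma_t^2/\rho\le\gamma_t\sigma_t\le\rho\gamma_t^2.
$$

For $t\le T$, the arithmetic–geometric mean inequality then gives

$$
\beta_t^{1/2}\sigma_t\le\lambda\sigma_t^2/\rho+\eta\le\lambda\gamma_t\sigma_t+\eta. \tag{10}
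$$

Write $g_t=\gamma_t(x_t,j_t)$. Apply (9) and (10) at $z_t$, then the selection rule, and then (9) and (10) at $x_t$:

$$
\begin{aligned}
f(x^*)-t^{-2}
&\le\mu_t(z_t)+\lambda\gamma_t(z_t,j_t)\sigma_t(z_t)+\eta\\
&\le\mu_t(x_t)+\lambda g_t\sigma_t(x_t)+\eta\\
&\le f(x_t)+2\lambda g_t\sigma_t(x_t)+2\eta\\
&\le f(x_t)+2\lambda\rho g_t^2+2\eta.
\end{aligned} \tag{11}
$$

*Summation.* Posterior variances depend on the queries but not on the observed values. We may therefore regard the realized queries as a fixed sequence and apply the chain rule for mutual information. With Proposition 4.2, this gives

$$
\sum_{t=1}^Tg_t^2\le-\sum_{t=1}^T\log(1-g_t^2)\le2I_T^{max}.
$$

Summing (11) over $t$ and substituting $\lambda$ yields

$$
R_T\le4\lambda\rho I_T^{max}+\frac{\rho\beta_TT}{2\lambda}+\frac{\pi^2}{6}
=2\rho\sqrt{2\beta_TI_T^{max}T}+\frac{\pi^2}{6},
$$

which is (6). $\square$
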